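# Posterior Memorization in Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polson and Ročková (2018) proved that spike-and-slab deep ReLU networks do not overfit when the noise is standard normal. We determine what their posterior does under general noise. With unit working variance, a posterior draw behaves like a field of noise, whose law is the Kullback–Leibler projection of the truth onto normal location mixtures. The posterior is consistent if and only if the noise satisfies a sub-Gaussian inequality with constant one. If the variance is learned and the response is bounded, the learned variance tends to zero, the training error of a draw vanishes, and its test error tends to twice the Bayes risk. These results also hold for overparametrized networks of large fixed depth with Gaussian weights. Averaging makes the overfitting benign. With a prior on depth, the posterior mean attains the near-minimax rate, on average over sample sizes, for $\alpha$-Hölder functions of $p\ge 2\alpha$ variables. For smoother functions the posterior selects about $\sqrt n$ layers and $\sqrt n$ links, and its predictive risk is $n^{-1/2}$ up to logarithms. At logarithmic depth, a penalty of order $\log^2 n$ per link is necessary and sufficient to prevent memorization.

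*Keywords:* Benign Overfitting, Deep Learning, Misspecification, Posterior Concentration, Spike-and-Slab

## 1 Introduction

Deep networks have enough capacity to fit pure noise. A main argument for treating them in a Bayesian way is that the marginal likelihood should leave this capacity unused. Polson and Ročková (2018) turned the argument into a theorem. Their spike-and-slab prior charges networks of every width, yet the posterior contracts at the near-minimax rate and stays on networks of nearly the optimal size. The theory has since been extended to variational approximations (Chérief-Abdellatif, 2020), to functionals (Wang and Ročková, 2020) and to other priors (Kong and Kim, 2024; Castillo and Egels, 2024; Nguyen et al., 2026).

The original theorem takes the Gaussian likelihood to be correct. This looks harmless, since the regression function maximizes the expected Gaussian log-likelihood whatever the noise. In models of small entropy the posterior does converge to that maximizer (Berk, 1966; Kleijn and van der Vaart, 2006). We show that deep networks obey a different limit theorem. Our contribution has four parts.

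(a) We find the limit of the posterior for every noise distribution with a density and a finite variance. This gives a necessary and sufficient condition for consistency (Theorem 5.1).

(b) When the noise level is learned, the posterior is inconsistent unless the noise is homoscedastic Gaussian. For bounded responses it moves all of the noise into the network (Theorem 5.2).

(c) We determine the architecture that a memorizing posterior selects, and the rate at which its average converges (Theorem 5.3).

(d) We find the order of the penalty per link that stops memorization (Theorem 5.4).

Parts (a) and (b) cover the prior of Polson and Ročková, and also fully connected networks with the usual Gaussian priors. The reason is that each of these priors contains white noise as a component of weight $e^{-o(n)}$. A few weights form a table lookup. The remaining weights, left at their prior distribution, fill the table.

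It is known that misspecification can break Bayesian inference. Grünwald and Langford (2007) proved this for a specially constructed prior on classifiers; see Zhu and Srebro (2025) and Zhu et al. (2026) for later work on that setting. Grünwald and van Ommen (2017) demonstrated it by simulation in linear regression, and explained it by the fact that a mixture can predict better than all of its components. Our consistency criterion is the central condition of van Erven et al. (2015), known as a sufficient condition for fast rates. Harel et al. (2024) showed that random binary threshold networks, when *conditioned* to interpolate noisy labels, have the error of the nearest-neighbor rule. In our setting interpolation is not imposed, and the prior is not designed to fail. To our knowledge, the limit of a deep network posterior in this regime has not been identified before.

The proofs use several known devices. These are the sawtooth maps of Telgarsky (2016), the storage of many digits in one weight (Bartlett et al., 2019; Vardi et al., 2022), sums of table lookups (Dietzfelbinger and Pagh, 2008), and the cheap deactivation of surplus units (Harel et al., 2024). Priors that imitate the truth by random oscillation appear in the counterexample of Barron et al. (1999).

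Section 2 sets up the problem, Section 3 collects facts about networks, and Section 4 introduces the priors. Section 5 states the main results. A discussion follows in Section 6, and the proofs are in Section 7.

### 1.1 Notation

We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\xi$ for an independent standard normal variable. The empirical mean is $\mathbb P_n$ and the empirical $L^2$ norm is $\|\cdot\|_n$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$. An event holds *under the posterior* if its posterior probability tends to one in probability. A quantity converges under the posterior if it lies in each fixed neighborhood of its limit in this sense.

## 2 Deep Learning with a Working Likelihood

The data $D_n=(X_i,Y_i)_{i\le n}$ are i.i.d. from a law $P$ on $[0,1]^p\times\mathbb R$, with $p$ fixed. Let $\mu$ be the law of $X$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. We assume throughout that

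- the first coordinate of $X$ has a density bounded by some $\rho<\infty$;
- $EY^2<\infty$, and $Y$ has a conditional Lebesgue density $h_0(y\mid x)$.

Put $f_0(x)=E[Y\mid X=x]$, $\varepsilon=Y-f_0(X)$ and $v_0=E\varepsilon^2$. Fix $F\in(0,\infty]$ with $|f_0|\le F$.

The statistician uses the working model $Y=f(X)+\sigma\xi$, with a prior $\Pi_n$ on functions bounded by $F$. Either $\sigma=1$, or $\sigma$ has a fixed prior that is independent of $f$ and charges every open subinterval of $(0,\infty)$. The posterior is the ordinary one, with normalizing constant

$$\mathcal Z_n=\int\prod_{i=1}^n\phi_\sigma(Y_i-f(X_i))\,d\Pi_n(f,\sigma).$$

A rapidly oscillating function is best described by the law $\nu_f$ of $(X,f(X))$. Let $\mathcal M$ be the set of probability measures $\nu(dx,d\theta)=\mu(dx)\nu_x(d\theta)$ on $[0,1]^p\times[-F,F]$, where the endpoints $\pm\infty$ are included if $F=\infty$. This set is compact in the weak topology. If $a(x,\theta)$ is bounded, measurable in $x$ and continuous in $\theta$, then

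$$\nu\mapsto\int a\,d\nu\quad\text{is continuous on }\mathcal M. \tag{1}$$

Indeed, jointly continuous functions are dense in $L^1(\mu;C[-F,F])$. With $\phi_\sigma(\pm\infty)=0$, define

$$h_{\nu,\sigma}(y\mid x)=\int\phi_\sigma(y-\theta)\,\nu_x(d\theta),\qquad J(\nu,\sigma)=E\log h_{\nu,\sigma}(Y\mid X).$$

### 2.1 Motivating Example

Let $f_0=0$ and $\varepsilon\sim N(0,1+t)$ with $t>0$, and take $\sigma=1$. No fixed function has a higher expected log-likelihood than $f_0$. Now consider a random function whose values at the design points are independent $N(0,t)$ variables. Its log Bayes factor against $f_0$ is asymptotic to

$$\tfrac n2\{t-\log(1+t)\}.$$

If the prior gives this random function weight $e^{-o(n)}$, it defeats $f_0$, however small $t$ is. We will see that deep network priors do so.

## 3 Deep ReLU Networks

A network of depth $L$ computes $z_0=x$, $z_l=(W_lz_{l-1}+b_l)_+$ for $1\le l\le L$, and outputs $W_{L+1}z_L$. Its nonzero parameters are called links, and $s$ is their number. The regression function $f$ is the output clipped to $[-F,F]$.

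**Lemma 3.1.** *Let $n\ge p\vee2$.*

*(i) Suppose two networks have the same architecture, widths at most $n$, and parameters that are bounded by $H\ge1$ and differ by at most $\delta$. On inputs bounded by $n$, their values in layer $l\le L+1$ differ by at most $\delta(4nH)^{l+1}$.*

*(ii) For $1\le s,L\le n$, the networks of depth $L$ with at most $s$ links, all in $[-1,1]$, have a $1/n$-net in the supremum norm of log-cardinality at most $C_1sL\log n$.*

*Proof.* Layer $l$ is bounded by $a_l=n(2nH)^l$. The differences satisfy $e_l\le nHe_{l-1}+2n\delta a_{l-1}$, so $e_l\le l\delta a_l$, which gives (i). For (ii), delete the units whose incoming parameters all vanish. The widths are then at most $s$, so there are $n^{O(s)}$ patterns of links. Round the parameters to accuracy $n^{-1}(4n)^{-L-2}$ and apply (i). ∎

Write $r_n=n^{-\alpha/(2\alpha+p)}$ for the minimax rate over $\alpha$-Hölder functions. The next lemma is Theorem 5 of Schmidt-Hieber (2020), with $m=\lfloor\log_2n\rfloor$ and $N=\lceil nr_n^2\rceil$.

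**Lemma 3.2.** *If $f_0$ is $\alpha$-Hölder, then for large $n$ there is a network $\tilde f$ with $\|\tilde f-f_0\|_\infty\lesssim r_n$. It has width $O(nr_n^2)$, depth $8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2(p\vee\alpha)\rceil)$, and $O(nr_n^2\log n)$ links, all in $[-1,1]$.*

A nonnegative, continuous, piecewise linear function of one variable with $k$ pieces can be computed with $O(k)$ links, by a layer of $O(k)$ units followed by a single unit. We apply this to the sawtooth $\Lambda_k(t)=\operatorname{dist}(kt,2\mathbb Z)$ on $[0,1]$, which satisfies $\Lambda_k\circ\Lambda_l=\Lambda_{kl}$. If $U$ is uniform on $[0,1]$, then $\Lambda_k(U)$ is uniform and independent of $\lfloor kU\rfloor$. By induction,

$$\lfloor k\Lambda_{k^j}(U)\rfloor,\quad j=0,1,\dots,\quad\text{are i.i.d. uniform on }\{0,\dots,k-1\}. \tag{2}$$

## 4 Spike-and-Slab and Gaussian Regularization

We study three priors.

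**(SS)** This is the adaptive prior of Polson and Ročková (2018). The depth is
$$L^\star=8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2p\rceil).$$
The hidden layers have width $12pN$, where $N$ is Poisson conditioned to be positive. Given the resulting number $T$ of parameters, $\pi(s)\propto e^{-\lambda_ns}$ on $\{0,\dots,T\}$. The $s$ links are placed uniformly at random and receive independent uniform values in $[-1,1]$. We allow the penalty $\lambda_n\ge\lambda_0>0$ to depend on $n$.

**(SD)** This is the same prior with a constant penalty $\lambda>0$ and a random depth, $\pi(L)=2^{-L}$ for $L\ge1$. It does not depend on $n$.

**(FC)** The network is fully connected, with fixed depth $L$ and width $W=\lceil n^a\rceil$, where $1/2<a<1$. The parameters are independent centered Gaussians with variances in $[c_0/W,C_0]$, and the weights of a layer share one variance. This includes standard normal weights and the usual scaling by the inverse fan-in.

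A *generator* is a network $g(x,u)$ with $p+1$ inputs and one hidden layer, clipped to $[-R,R]$ for some $R<F$.

**Definition 4.1.** The priors $\Pi_n$ *generate noise* if the following holds for every generator $g$, every $\eta\in(0,1)$ and all large $n$. There are an integer $M\ge n/\eta$, a set $\mathcal G\subset[0,1]$ of Lebesgue measure at least $1-\eta$, and a random function $f$ with law $\Pi_n'$, defined jointly with independent uniform variables $U_1,\dots,U_M$ on $[0,1]$, such that

1. $\Pi_n\ge e^{-o(n)}\Pi_n'$ as measures;
2. $\|f\|_\infty\le R+\eta$;
3. $|f(x)-g(x,U_j)|\le\eta$ whenever $x_1\in\mathcal G$ and $(j-1)/M<x_1<j/M$.

**Theorem 4.1.** *The following priors generate noise: (SS) with $\lambda_n=o(\log^2n)$; (SD); and (FC) with $L\ge250/(1-a)$.*

*Proof.* Section 7.1.

## 5 Posterior Memorization for Deep Learning

### 5.1 Fixed Noise Level

**Theorem 5.1.** *Let $\sigma=1$ and let the priors generate noise. Then $J(\cdot,1)$ has a unique maximizer $\nu^\star\in\mathcal M$, and $\nu_f\to\nu^\star$ under the posterior. The limit equals $\nu_{f_0}$ if and only if, for $\mu$-almost every $x$,*

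$$E[e^{t\varepsilon}\mid X=x]\le e^{t^2/2}\qquad\text{for all real $t$ with }|f_0(x)+t|\le F. \tag{3}$$

*If (3) holds, then $f\to f_0$ in $\mu$-measure under the posterior. If it fails, there is $c>0$ such that $\|f-f_0\|>c$ and $\|f-f_0\|_n>c$ under the posterior. When $F<\infty$, the error $\|f-f_0\|^2$ converges under the posterior to $\int(\theta-f_0(x))^2\,d\nu^\star$.*

*Proof.* Section 7.3.

**Remark 5.1.** Suppose $|f_0|<F$ and $\varepsilon$ is independent of $X$. Expansion at $t=0$ shows that (3) fails if the variance exceeds one, or if it equals one and the third moment is nonzero. It also fails for Student noise of any scale. In the example of Section 2.1, with $F=\infty$, the limit is $\nu_x^\star=N(0,t)$.

**Remark 5.2.** The theorem also applies if the prior is conditioned on $\|f\|_\infty<F$ instead of being clipped. The networks constructed for Theorem 4.1 satisfy this bound once $\eta<F-R$.

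### 5.2 Learning the Noise Level

A prior on $\sigma$ might be expected to absorb the excess variance. Instead it lets the network absorb more. Let $P_{f,\sigma}$ be the law of $(X,f(X)+\sigma\xi)$. For the posterior formed from $\Pi_n$ and the first $m$ observations, let $\hat h_m(y\mid x)$ be the predictive density, and let $\hat f_m(x)$ and $\hat v_m(x)$ be the mean and variance of $f(x)$. With $X$ a new design point, put

$$\mathcal R_n=\frac1n\sum_{m=0}^{n-1}E\,\mathrm{KL}\big(h_0(\cdot\mid X),\hat h_m(\cdot\mid X)\big).$$

**Theorem 5.2.** *Let $\sigma$ have a prior, and let the priors on $f$ generate noise. Assume that $E|\log h_0(Y\mid X)|<\infty$ and $|Y|\le F$; the latter is no restriction if $F=\infty$.*

*(i) Under the posterior, $P_{f,\sigma}\to P$ weakly. Unless $\varepsilon$ is Gaussian and independent of $X$, there is $c>0$ such that $\|f-f_0\|>c$ under the posterior.*

*(ii) If $F<\infty$, then under the posterior*

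$$\sigma\to0,\qquad\nu_f\to P,\qquad\mathbb P_n(Y-f(X))^2\to0,\qquad\int(y-f(x))^2\,dP\to2v_0.$$

*(iii) $\mathcal R_n\to0$. If $F<\infty$, then also*

$$\frac1n\sum_{m<n}E\|\hat f_m-f_0\|^2\le25F^2\mathcal R_n,\qquad\frac1n\sum_{m<n}E\big|\hat v_m(X)-\operatorname{Var}(Y\mid X)\big|\to0.$$

*Proof.* Section 7.4.

Thus a regression network with a homoscedastic Gaussian likelihood learns the whole conditional distribution. It is common to report the posterior variance of $f(x)$ as uncertainty that more data would remove, and $\sigma^2$ as irreducible noise (Kendall and Gal, 2017). For bounded responses these two quantities exchange their limits.

### 5.3 Architecture and Rates

Under standard normal noise, Polson and Ročková bound the posterior number of links by $nr_n^2$ times a power of $\log n$. Memorization requires far more, even when $f_0=0$.

**Corollary 5.1.** *Let $F<\infty$, and use (SD) or (SS) with $\lambda_n=o(\log^2n)$. Assume the setting of Theorem 5.2, or that of Theorem 5.1 with (3) violated. Then there is $c>0$ such that $s>L$ and $sL>cn/\log n$ under the posterior. In particular, $s\gtrsim n/\log^2n$ for (SS).*

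*Proof.* Section 7.5.

When the depth is learned, we obtain matching upper bounds.

**Theorem 5.3.** *Use (SD), with a prior on $\sigma$ such that $\Pi(t\le\sigma\le2t)\ge e^{-C/t^2}$ for small $t$. (An inverse gamma prior on $\sigma^2$ qualifies.) Let $|Y|\le F<\infty$, let $f_0$ be $\alpha$-Hölder, and let $\varepsilon$ be independent of $X$ with a density of finite Fisher information. Then*

$$(n\log n)^{-1/2}\ \lesssim\ \mathcal R_n\ \lesssim\ (r_n^2+n^{-1/2})\log^6n.$$

*If $\alpha\le p/2$, the posterior mean is therefore nearly minimax:*

$$\frac1n\sum_{m<n}E\|\hat f_m-f_0\|^2\lesssim r_n^2\log^6n.$$

*If $\alpha\ge p/2$, then $\sqrt n/\log^9n\le L<s\le\sqrt n\log^7n$ under the posterior.*

*Proof.* Section 7.6.

Theorem 5.2(ii) applies here too. So the draws have vanishing training error and excess risk $v_0$, while their average adapts to the smoothness of $f_0$. The size $\sqrt n$ is, up to logarithms, the least with which ReLU networks can memorize $n$ points (Vardi et al., 2022).

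### 5.4 The Penalty That Prevents Memorization

**Theorem 5.4.** *Use (SS) with $\sigma=1$, $F<\infty$ and $\lambda_n=O(\log^2n)$. Let $f_0$ be $\alpha$-Hölder with $\alpha<p$. Suppose that $E[e^{t\varepsilon}\mid X]\le e^{\kappa^2t^2/2}$ for all $t$ and some $\kappa\ge1$. There is a constant $C=C(p,F)$ such that, if either $\kappa=1$ or $\lambda_n\ge C\kappa^2\log^2n$, then $\|f-f_0\|\le r_n\log^3n$ under the posterior.*

*Proof.* Section 7.7.

The order $\log^2n$ is sharp. By Theorems 4.1 and 5.1, every penalty $o(\log^2n)$ gives an inconsistent posterior for $f_0=0$ and $N(0,\kappa^2)$ noise with $\kappa>1$. The customary charge of $\log n$ per active parameter is too small, because one link can store a constant multiple of $\log^2n$ bits.

## 6 Discussion

Under a correct likelihood, a set of very small prior mass can be discarded however complex it is. This is why a mild penalty on size keeps the posterior on small networks. Under a working likelihood that step requires (3). When (3) fails, the large networks carry essentially all of the posterior mass. They do not spoil prediction in the setting of Theorem 5.2, but a single draw, the selected architecture and the learned noise level no longer describe the regression function and its noise.

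The results have limits. They concern the exact posterior, and a sampler need not find the networks that dominate it. The statements on posterior means and predictive densities are averages over sample sizes. The lower bound in Theorem 5.3 is for the predictive density, so the posterior mean may do better than our bound when $\alpha>p/2$. For (FC), we have not optimized the depth and do not treat widths of order $n$ or more.

## 7 Proofs

### 7.1 Proof of Theorem 4.1

Fix $g$ and $\eta$; constants may depend on both. The prior (SD) dominates $2^{-L^\star}$ times (SS), so it suffices to treat (SS) and (FC). We first build a network with unrestricted weights. Nonnegative values needed later, including $x$, are carried along by links of weight one.

**Step 1: a table.** Let $S_K$ be a continuous piecewise linear map with $O(K)$ pieces that equals $(i,i^2)$ on the plateau $[i/K,(i+1-\eta/3)/K]$, for $0\le i<K$. Layers 1–4 compute $S_K(x_1)$ and $S_K(\Lambda_K(x_1))$. When both arguments lie on plateaus, call the results $(i,i^2)$ and $(j,j^2)$.

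Let $w_{j'i'}\in[-n,n]$, for $0\le i',j'<K$, be the *memory weights*. Layers 5 and 6 contain the units

$$\mathrm{row}_{i'}=\big(1-(i-i')^2\big)_+,\qquad\mathrm{col}_{j'}=\Big(n+\sum_{i'}w_{j'i'}\,\mathrm{row}_{i'}-2n(j-j')^2\Big)_+.$$

The squares are affine in $(i,i^2)$ and $(j,j^2)$, so these are ReLU units. On the plateaus, $\mathrm{row}_{i'}=1\{i'=i\}$ and $\mathrm{col}_{j'}=(n+w_{ji})1\{j'=j\}$. Layer 7 sums the columns and obtains $n+w_{ji}$.

**Step 2: uniform variables.** For (FC), take $K=\lceil\sqrt{n/\eta}\rceil$ and $M=K^2$. Let the memory weights be independent standard normals conditioned on $[-n,n]$. Applying their distribution function to them gives $M$ independent uniform variables. Layers 8–9 compute a value $u(x)$ by applying to $w_{ji}$ a fixed piecewise linear approximation of the normal distribution function. We can make $u(x)$ as close as we wish to the corresponding uniform variable.

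For (SS), fix a large integer $q$ and then a small $c>0$. Take

$$B=\lfloor c\log^2n\rfloor,\qquad K=\big\lceil\sqrt{n/(\eta B)}\big\rceil,\qquad M=K^2B.$$

Let the memory weights be independent and uniform on $[-1,1]$. Compute $u_0=(w_{ji}+1)/2$ and a third index $(k,k^2)=S_B(\Lambda_K\circ\Lambda_K(x_1))$. Then compute

$$u(x)=\sum_{k'=0}^{B-1}\big(\Lambda_{q^{k'}}(u_0)-(k-k')^2\big)_+=\Lambda_{q^k}(u_0).$$

For large $n$ some power of $q$ lies in $[n^{1/5},n^{1/4}]$. Hence each $\Lambda_{q^{k'}}$ is a composition of at most $\ell=\lceil5B\log q/\log n\rceil$ sawtooth maps with at most $n^{1/4}$ pieces. We evaluate the $B$ compositions in parallel. By (2), the $M$ digits $\lfloor q\Lambda_{q^k}((w_{ji}+1)/2)\rfloor$ are i.i.d. uniform. Add an auxiliary uniform variable to each digit and divide by $q$. This gives $M$ independent uniform variables, and $u(x)$ is within $1/q$ of the one indexed by $(i,j,k)$.

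In both cases, the indices label the $M$ equal subintervals of $[0,1]$. Let $\mathcal G$ be the set of $x_1$ for which all arguments of $S_K$ and $S_B$ lie on plateaus. Sawtooth maps preserve Lebesgue measure, so $\mathcal G$ has measure at least $1-\eta$.

Three more layers compute the positive and negative parts of $g(x,u(x))$. Since $g$ is Lipschitz and bounded by $R$, conditions 2 and 3 of Definition 4.1 hold for this function with $\eta/2$ in place of $\eta$. The depth is $D=12$ for (FC) and $D\le2\ell+19$ for (SS). The width and the number of non-memory links are $O(\sqrt n)$, and all parameters are at most $n^3$ in absolute value.

**Step 3: rescaling.** Let $\tau=1$ for (SS). For (FC), let $\tau\ge1/n$ be the prior standard deviation of the weights entering layer 6. By positive homogeneity, each unit can be multiplied by its own positive factor. A weight is then multiplied by the factor of its target divided by that of its source, and a bias by the factor of its unit.

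Use the factor $n^{-10l}$ in layer $l$, except for the row units, which get $n^{-60}/\tau$. The memory weights become $\tau w_{j'i'}$, which is their scale under the prior. All other parameters become at most $n^{-7}$, and those entering row units at most $n^{-16}$. It remains to multiply the last two units by $n^{10D}$ and output their difference.

**Step 4: prior mass for (SS).** Copying a unit $\lceil\sqrt n\rceil$ times and summing multiplies it by $\sqrt n$. This takes two layers and $O(\sqrt n)$ links in $[0,1]$. Repeat it $20D$ times. The depth is now $41D$, which is below $L^\star$ if $c$ is small. Pad the network to depth $L^\star$.

The result has width $O(\sqrt n)$, $K^2$ memory links and $O(\sqrt n\log n)$ other links, so $s=O(n/\log^2n)$. Require one suitable $N=O(\sqrt n)$ and exactly this pattern of links. Require also that the non-memory links lie within $e^{-C\log^2n}$ of their stated values. For large $C$, Lemma 3.1(i) shows that the output changes by at most $\eta/2$, whatever the memory weights are. The negative log prior probability of these requirements is

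$$O\big(N\log N+s(\lambda_n+\log n)+\sqrt n\log^3n\big)=o(n).$$

Conditionally on them, the memory weights are still independent and uniform. Take $\Pi_n'$ to be this conditional law.

**Step 5: prior mass for (FC).** Let each of the remaining $L-11$ weight matrices multiply the two channels by $\gamma=n^{120/(L-11)}$. Call the inputs and the units of our network *live*. They fit in the architecture because $a>1/2$.

Outside the memory block there are only $O(\sqrt n)$ pairs of live units in consecutive layers, since layers 5 and 6 are the only adjacent layers of unbounded width. Require the weights of all these pairs, including those meant to be zero, and the live biases to lie within $n^{-C}$ of their stated values. For large $C=C(L)$, all live values and the output change by at most $n^{-6}$. By the bounds on the variances, this event has negative log probability $O(\sqrt n\log n+W\gamma^2)$. That is $o(n)$, because $a+240/(L-11)<1$.

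Next we switch off the other units. In layer 1 and in layers beyond 12, require their biases and their boundedly many weights from live units to be negative. In layers 2–12, require their biases to be below $-1/n$ and their weights from live units to be at most $n$. By Step 3, the live values in each of layers 1–12 sum to at most $n^{-5}$. By induction on the layer, all other units therefore vanish identically. Each of these $O(W)$ units meets its requirement with probability bounded below, so the cost is $O(W)=o(n)$.

Finally require the memory weights to lie in $[-\tau n,\tau n]$, an event whose probability tends to one. The requirements involve disjoint sets of parameters. Conditioning on them gives $\Pi_n'$. ∎

### 7.2 Two Lemmas on the Marginal Likelihood

Let $V=\sup_\nu J(\nu,1)$ if $\sigma=1$, and $V=\sup_{\nu,\sigma}J(\nu,\sigma)$ if $\sigma$ has a prior.

**Lemma 7.1.** *If the priors generate noise and $V$ is finite, then $E(V-n^{-1}\log\mathcal Z_n)_+\to0$.*

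*Proof.* For a generator $g$, put $h_{g,\sigma}(y\mid x)=\int_0^1\phi_\sigma(y-g(x,u))\,du$. We first show that $E\log h_{g,\sigma}(Y\mid X)$ can be made arbitrarily close to $V$.

Start from a nearly optimal $(\nu,\sigma)$. Mix $\nu_x$ with a small atom at zero. This lowers $J$ arbitrarily little and gives the log-density an integrable lower bound. Clip $\theta$ to $[-R,R]$; by dominated convergence, the change in $J$ vanishes as $R\uparrow F$. The conditional quantile function of the resulting measure is measurable on $[0,1]^{p+1}$ and bounded by $R$. Networks with one hidden layer are dense in $L^1(\mu\otimes\mathrm{Leb})$, so this function is an almost everywhere limit of generators. Dominated convergence proves the claim.

Fix such a pair $(g,\sigma)$. Choose $\Psi(y)=C(1+y^2)$ to bound $|\log\phi_{\sigma'}(y-\theta)|$ and its derivatives in $\theta$ and $\sigma'$, for $|\theta|\le R+1$ and $|\sigma'-\sigma|\le\sigma/2$. Apply Definition 4.1 with a small $\eta$. Call an observation *bad* if the first coordinate of $X_i$ lies outside $\mathcal G$, or shares its subinterval with another observation. This has probability at most $2\rho\eta$.

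The remaining observations use distinct, hence independent, variables $U_j$. Restrict the integral defining $\mathcal Z_n$ to the component $\Pi_n'$ and to $|\sigma'-\sigma|\le\eta$. Integrating out the $U_j$ gives

$$\log\mathcal Z_n\ge\sum_i\log h_{g,\sigma}(Y_i\mid X_i)-2\sum_i\Psi(Y_i)\big(\eta+1\{i\text{ is bad}\}\big)-o(n).$$

The first sum obeys the law of large numbers in $L^1$. Since $\Psi(Y)$ is integrable, the mean of each term in the second sum tends to zero with $\eta$, uniformly in $n$. ∎

The next lemma is a version of the argument of Schwartz (1965).

**Lemma 7.2.** *In the setting of Lemma 7.1, let $\log h(Y\mid X)$ be integrable with mean $V$. Define*

$$Q_{f,\sigma}(dx,dy)=\frac{\phi_\sigma(y-f(x))}{h(y\mid x)}\,P(dx,dy).$$

*Let $B_n(f,\sigma)$ be jointly measurable sets of samples such that $Q_{f,\sigma}^{\otimes n}(B_n(f,\sigma))\le2e^{-cn}$ for all $(f,\sigma)$ and some $c>0$. Then $D_n\notin B_n(f,\sigma)$ under the posterior.*

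*Proof.* In the posterior probability of $\{D_n\in B_n(f,\sigma)\}$, divide the numerator and denominator by $\prod_ih(Y_i\mid X_i)$. By Fubini's theorem, the numerator has mean at most $2e^{-cn}$. By Lemma 7.1 and the law of large numbers, the denominator exceeds $e^{-cn/2}$ with probability tending to one. ∎

### 7.3 Proof of Theorem 5.1

We drop $\sigma=1$ from the notation and evaluate densities at $(X,Y)$. The first three steps follow the geometry of mixture likelihoods (Lindsay, 1983).

**Existence.** We have $J(\nu)=\inf_hE[\log h+h_\nu/h-1]$, where $h$ ranges over measurable functions bounded away from zero and infinity. To approach the infimum, take $h=h_\nu+\eta$ with $\eta\downarrow0$. By (1), $J$ is upper semicontinuous, so it has a maximizer $\nu^\star$. The maximum $V$ is finite, since $J(\nu_{f_0})>-\infty$ and $\phi$ is bounded. Put $h^\star=h_{\nu^\star}$.

**The criterion.** For any $\nu$, optimality gives $t^{-1}E\log\{1+t(h_\nu/h^\star-1)\}\le0$ for $0<t<1$. Monotone convergence as $t\downarrow0$ yields $E[h_\nu/h^\star]\le1$. Take $\nu_x$ to be the point mass at $\theta$ on an arbitrary measurable set of $x$, and $\nu_x^\star$ elsewhere. It follows that, for almost every $x$,

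$$A(x,\theta):=E\big[\phi(Y-\theta)/h^\star\mid X=x\big]\le1. \tag{4}$$

This holds first for rational $\theta$, and then for all $\theta\in[-F,F]$ by Fatou's lemma. If $\nu^\star=\nu_{f_0}$, then (4) is exactly (3). Conversely, (3) implies $J(\nu)-J(\nu_{f_0})\le E[h_\nu/\phi(\varepsilon)]-1\le0$ for every $\nu$.

**Uniqueness.** Since $\int A\,d\nu^\star=1$ and $A(x,\pm\infty)=0$, (4) shows that $\nu^\star$ has no mass at infinity. Suppose $h_\nu=h^\star$ $P$-almost surely. For almost every $x$, these two analytic functions of $y$ agree on a set of positive Lebesgue measure, hence everywhere. Taking Fourier transforms gives $\nu=\nu^\star$. By strict concavity of the logarithm, every maximizer has $h_\nu=h^\star$ almost surely, so the maximizer is unique.

**Convergence.** Apply Lemma 7.2 with $h=h^\star$. By (4), $Q_f$ has mass at most one, and its first marginal is at most $\mu$. Let $u(x,y)$ be bounded and put $\psi=uh^\star$, so that $Q_f\psi=E[uh_{\nu_f}]$. Complete $Q_f$ to a probability measure by adding a point at which $\psi=0$. Hoeffding's inequality and Lemma 7.2 show that $\mathbb P_n\psi-Q_f\psi\to0$ under the posterior. By the law of large numbers,

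$$E[u\,(h_{\nu_f}-h^\star)]\to0\quad\text{under the posterior.}$$

Given $\nu\ne\nu^\star$, take $u=h_\nu-h^\star$. The map $\nu'\mapsto E[u(h_{\nu'}-h^\star)]$ is continuous by (1) and positive at $\nu$. Hence some neighborhood of $\nu$ has vanishing posterior probability. Compactness of $\mathcal M$ gives $\nu_f\to\nu^\star$.

The assertions about convergence in measure and about $\|f-f_0\|$ follow from (1), applied to $(\theta-f_0(x))^2\wedge1$ and, when $F<\infty$, to $(\theta-f_0(x))^2$. Finally, the first marginal of $Q_f$ is at most $\mu$. So Hoeffding's inequality and Lemma 7.2 show that the empirical and population means of $(f-f_0)^2\wedge1$ have the same limit. This proves the assertion about $\|\cdot\|_n$. ∎

### 7.4 Proof of Theorem 5.2

We first show that $V=E\log h_0$. Gibbs' inequality gives $V\le E\log h_0$. For the converse, let $\nu_x$ be the mixture of $h_0(\cdot\mid x)$, with weight $1-\eta$, and the law of $\xi$ clipped to $[-F,F]$, with weight $\eta$. Clipping moves a point closer to every $y\in[-F,F]$. So for such $y$ and for $\sigma\le1$,

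$$h_{\nu,\sigma}(y\mid x)\ge(1-\eta)\,(h_0(\cdot\mid x)*\phi_\sigma)(y)+\eta\,\phi(y)/\sqrt2.$$

As $\sigma\downarrow0$, the convolution tends to $h_0$ almost everywhere. Fatou's lemma gives $V\ge\log(1-\eta)+E\log h_0$, and we let $\eta\downarrow0$.

We may now use Lemma 7.2 with $h=h_0$, for which $Q_{f,\sigma}\le P_{f,\sigma}$.

(i) For bounded continuous $\psi$, Hoeffding's inequality and Lemma 7.2 give $\mathbb P_n\psi-P_{f,\sigma}\psi\to0$. Hence $P_{f,\sigma}\to P$ under the posterior. Suppose that $\|f_k-f_0\|\to0$ and $P_{f_k,\sigma_k}\to P$ along some sequence. Then $\sigma_k$ is bounded by tightness, and $P=P_{f_0,\sigma}$ for a limit point $\sigma$. If $P$ is not of this form, $\|f-f_0\|$ is therefore bounded below whenever $P_{f,\sigma}$ lies in a suitable neighborhood of $P$.

(ii) We have $\Pr(|\sigma\xi|>3F)\le P_{f,\sigma}(|Y|\ge2F)\to0$, so $\sigma\to0$ and then $\nu_f\to P$. Under $P_{f,\sigma}^{\otimes n}$, the event $\mathbb P_n(Y-f(X))^2>2\sigma^2$ is a chi-square tail event of exponentially small probability. By Lemma 7.2 the training error tends to zero. The test error equals $v_0+\|f-f_0\|^2$, which tends to $2v_0$ by (1).

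(iii) As in Barron (1987), the factorization $\mathcal Z_n=\prod_{m<n}\hat h_m(Y_{m+1}\mid X_{m+1})$ gives

$$n\mathcal R_n=nE\log h_0-E\log\mathcal Z_n. \tag{5}$$

Lemma 7.1 now yields $\mathcal R_n\to0$.

Let $F<\infty$. Fix $x$ and $m$, and let $\delta$ be the total variation distance between $\hat h_m(\cdot\mid x)$ and $h_0(\cdot\mid x)$. The latter is supported in $[-F,F]$, so the posterior mean of $\Pr(|\sigma\xi|>2F)$ is at most $\delta$. Let $\chi$ denote clipping to $[-3F,3F]$. Differentiating in $\theta$ and using symmetry at $\theta=0$, we get

$$|E\chi(\theta+\sigma\xi)-\theta|\le F\Pr(|\sigma\xi|>2F),\qquad|\theta|\le F.$$

Also $|\int\chi\hat h_m-f_0(x)|\le6F\delta$. Hence $|\hat f_m(x)-f_0(x)|\le7F\delta$, and Pinsker's inequality gives the bound for the mean.

As $\delta\to0$, the posterior of $\sigma$ concentrates at zero, uniformly in $x$, $m$ and the data. So the posterior mean of $f(x)^2$ differs by $o(1)$ from $\int\chi^2\hat h_m$, which is within $9F^2\delta$ of $E[Y^2\mid X=x]$. All these quantities are bounded, and the claim for the variance follows. ∎

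### 7.5 Proof of Corollary 5.1

If $s\le L$, one of the $L+1$ weight matrices vanishes and the network is constant. Let $\mathcal F_n$ consist of the constants in $[-F,F]$ and the networks with $sL\le cn/\log n$. By Lemma 3.1(ii), it has a $1/n$-net of log-cardinality $C_1cn+O(\log n)$.

Fix $\eta>0$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ is bounded, $E[\varepsilon'\mid X]=0$ and $E|\varepsilon''|<\eta/(16F)$. Apply Hoeffding's inequality to $\varepsilon'(f-f_0)$ over the net, and the law of large numbers to $|\varepsilon''|$. If $c$ is small enough, then with probability tending to one,

$$\inf_{\mathcal F_n}\mathbb P_n(Y-f(X))^2\ge\mathbb P_n\varepsilon^2-2\sup_{\mathcal F_n}\mathbb P_n[\varepsilon(f-f_0)]\ge v_0-\eta.$$

On $\mathcal F_n$, the log-likelihood divided by $n$ is then at most $-\frac12\log(2\pi)-\frac12(v_0-\eta)$ if $\sigma=1$. For arbitrary $\sigma$ it is at most $-\frac12\log\{2\pi e(v_0-\eta)\}$.

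At $\eta=0$, the relevant bound is strictly below $V$. In the first case this is because $\nu^\star\ne\nu_{f_0}$. In the second it is because $h_0$ has bounded support and so is not Gaussian. Choose $\eta$ small and apply Lemma 7.1. ∎

### 7.6 Proof of Theorem 5.3

The construction of Section 7.1 is too wasteful in two ways. A fixed fraction of the observations share table entries, and its weights must be accurate to as many digits as a memory weight stores. We remove the first loss by summing several tables. We remove the second by reading the memory with a map whose output *distribution* is stable under perturbation.

Let $K$ be a power of two with $2\rho n\le K^2<8\rho n$, and put

$$d=\lceil2\log_2n\rceil,\quad b=\lceil4\log_2n\rceil,\quad q=2^b,\quad\ell=Kb,\quad\beta=n^{-5},\quad\delta=e^{-\log^4n}.$$

We describe a network with parameters in $[-1,1]$. Large factors are produced by repeated doubling, and signed values are carried as differences of two units. There are $dK$ free biases, called *words*. Every other link is fixed at an arbitrary value within $\delta$ of the one stated. Absent links are exactly zero.

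**Step 1: addresses.** There are $d$ tables, indexed by $0\le t<d$. Each has $K$ words, and each word will hold $K$ symbols from $\{0,\dots,q-1\}$. Put

$$a_t=\Lambda_{K^{2t}}(x_1),\qquad a_t'=\Lambda_{K^{2t+1}}(x_1).$$

In table $t$, the input $x$ reads symbol $\lfloor Ka_t'\rfloor$ of word $\lfloor Ka_t\rfloor$. An initial block of depth $O(\log^2n)$, with $O(\log^3n)$ links, computes $q$ and all $qa_t$ and $qa_t'$ by iterating $\Lambda_2$ and doubling. By Lemma 3.1(i), its errors are smaller than any power of $1/n$.

Call the design *good* if two conditions hold. First, all addresses $a_t,a_t'$ of all observations are at distance at least $n^{-3}$ from the multiples of $1/K$. Second, each observation reads some table entry that no other observation reads.

The first condition fails with probability $O(ndKn^{-3})=O(1/n)$. For the second, fix an observation and, for each table, another observation. These involve at most $d+1$ design points. By (2), the probability that all $d$ pairs read the same entries is at most $\rho^{d+1}K^{-2d}$. A union bound gives failure probability at most $n\rho(\rho n/K^2)^d\le\rho/n$. From now until Step 6, $x$ is a point of a good design.

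**Step 2: selecting a word.** Define the gate

$$\Gamma_j(a)=(qj/K-qa)_++(qa-q(j+1)/K)_+.$$

It consists of two units fed by $q$ and $qa$. Despite the perturbation, it is exactly zero when $j=\lfloor Ka\rfloor$ and at least $n/2$ otherwise. If $w_0,\dots,w_{K-1}$ are the words of table $t$, compute

$$z_0=\sum_j\big(w_j-\Gamma_j(a_t)\big)_+.$$

For the selected word $j$, this equals $c_j(w_j)_+$ exactly, where $c_j\in[1-\delta,1]$ is its outgoing weight. In particular, $z_0$ is the same for all observations that select this word.

**Step 3: unfolding a word.** Let $I_0=[\beta,\frac12-\beta]$, $I_1=[\frac12+\beta,1-\beta]$ and $\gamma=2/(1-4\beta)$. The map

$$\psi(z)=\big(\gamma z-2\gamma(z-\tfrac12)_+-\gamma\beta\big)_+$$

sends each of $I_0$ and $I_1$ affinely onto $[0,1]$. It is computed in two layers, using three copies of $z$ and five copies of $(z-\frac12)_+$. Attach to each table a chain $z_{m+1}=\psi_m(z_m)$, where the $\psi_m$ are the perturbed copies of $\psi$.

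On each $I_e$, the map $\psi_m$ is $(2+10\beta)$-Lipschitz and within $O(\delta)$ of $\psi$. Its image therefore contains $I_0\cup I_1$. So for every closed $A\subset I_0\cup I_1$, the set $I_e\cap\psi_m^{-1}(A)$ has Lebesgue measure at least $\mathrm{Leb}(A)/(2+10\beta)$.

Say that $z_0$ has *itinerary* $(e_0,\dots,e_{\ell-1})\in\{0,1\}^\ell$ if $z_m\in I_{e_m}$ for all $m<\ell$. By backward induction, the points with any given itinerary have measure at least $(2+10\beta)^{-\ell}\ge2^{-\ell-1}$. A word is uniform on $[-1,1]$, so it produces each itinerary with probability at least $2^{-\ell}/4$. Consequently, the prior law of the words dominates $4^{-dK}$ times a law under which all $dK$ itineraries exist and are independent and uniform. We work under that law.

**Step 4: reading symbols.** Cut each itinerary into $K$ blocks of $b$ bits. Under the exact map $\Lambda_2$, itineraries of length $b$ correspond bijectively to the intervals $[v/q,(v+1)/q]$. Each block thus defines a symbol $v$, and all symbols are i.i.d. uniform.

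The inverse branches of $\Lambda_2$ contract by $1/2$, and $|z_{m+1}-\Lambda_2(z_m)|=O(\beta)$. Hence $z_{kb}$ lies within $O(\beta)$ of the interval of block $k$, and $|z_{kb}-v/q|\le2/q$.

Carry $x$, $q$, $qa_t'$ and a running sum beside the chain, without feeding them into it. Accumulate

$$y_t=\sum_{k=0}^{K-1}\big(z_{kb}-\Gamma_k(a_t')\big)_+.$$

Carrying a value through the $O(\ell)$ layers multiplies it by $1-O(\ell\delta)$, which is negligible. So $y_t$ is within $3/q$ of the selected symbol divided by $q$. Put $u(x)=2\operatorname{dist}(\sum_ty_t,\mathbb Z)$.

Let $V_i$ be the sum modulo $q$ of the symbols read by observation $i$. Each sum contains a symbol that appears in no other, so the $V_i$ are i.i.d. uniform. With auxiliary independent uniform variables $U_i'$, the variables

$$U_i=2\operatorname{dist}\big((V_i+U_i')/q,\mathbb Z\big)$$

are i.i.d. uniform on $[0,1]$, and $|u(X_i)-U_i|\le8d/q\le n^{-3}$.

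**Step 5: the output.** Let $h_\varepsilon$ be the noise density. Form its histogram on $\lceil\sqrt n\rceil$ equal bins of $[-3F,3F]$, and mix this with the uniform density on that interval, giving the latter weight $1/n$. Call the result $\bar h$. Its quantile function $G$ has $\lceil\sqrt n\rceil$ linear pieces and is $6Fn$-Lipschitz.

A final block of depth $O(\log n)$ outputs $\tilde f(x)+G(u(x))$, with $\tilde f$ from Lemma 3.2. By Lemma 3.1(i), the perturbation of this block is negligible. So is the error in the carried $x$, because the block is $e^{O(\log^2n)}$-Lipschitz. The output at $X_i$ is therefore $\tilde f(X_i)+G(U_i)+O(n^{-2})$.

The number of links, the width and the depth are all $O(\sqrt n\log^2n+nr_n^2\log n)$. Fixing the architecture and the pattern costs $O(\log n)$ per link in log prior probability, and accuracy $\delta$ costs $O(\log^4n)$ per link. Including the factor $4^{-dK}$, the total cost is

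$$\omega_n=O\big((\sqrt n+nr_n^2)\log^6n\big).$$

**Step 6: the upper bound.** Fix $\sigma\in[n^{-1/4},2n^{-1/4}]$ and put $h_\sigma(y\mid x)=(\bar h*\phi_\sigma)(y-\tilde f(x))$. Let $\mathcal Z_n(\sigma)$ be the marginal likelihood at this $\sigma$.

Clipping can only increase the likelihood, since $|Y_i|\le F$. The errors $O(n^{-2})$ change the log-likelihood by $o(1)$. For every design and every $f$, the log-likelihood is at least $-O(n^{3/2})$. The densities $h_\varepsilon$ and $h_\sigma$ are bounded by a constant, because the Fisher information is finite. Integrating out the $U_i$ gives

$$\log\mathcal Z_n(\sigma)\ge\sum_i\log h_\sigma(Y_i\mid X_i)-\omega_n-1-O(n^{3/2})\,1\{\text{the design is not good}\}. \tag{6}$$

Let $H(h,h')=\|\sqrt h-\sqrt{h'}\|_{L^2(\mathbb R)}$. Finite Fisher information gives $H(h_\varepsilon,h_\varepsilon(\cdot-t))\lesssim|t|$. By convexity of $(u,v)\mapsto(\sqrt u-\sqrt v)^2$, it follows that $H(h_\varepsilon,h_\varepsilon*\phi_\sigma)\lesssim\sigma$ and $H(h_\varepsilon,\bar h)\lesssim n^{-1/2}$. Convolution does not increase $H$. Thus, uniformly in $x$,

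$$H\big(h_0(\cdot\mid x),h_\sigma(\cdot\mid x)\big)\lesssim r_n+n^{-1/4}.$$

Also $h_\sigma(y\mid x)\gtrsim1/n$ for $|y|\le F$. The inequality $\mathrm{KL}(h,h')\le(2+\log\|h/h'\|_\infty)H^2(h,h')$ of Birgé and Massart (1998, Lemma 5) then gives

$$E\log(h_0/h_\sigma)\lesssim(r_n^2+n^{-1/2})\log n.$$

Our interval for $\sigma$ has prior mass at least $e^{-C\sqrt n}$. Apply Jensen's inequality over this interval, take expectations in (6), and use (5). The result is $\mathcal R_n\lesssim(r_n^2+n^{-1/2})\log^6n$. The bound for the posterior mean follows from Theorem 5.2(iii), whose assumptions hold because $h_\varepsilon$ is bounded and compactly supported.

**Step 7: the lower bound and the architecture.** By (5), $n\mathcal R_n$ is the Kullback–Leibler divergence of the law of $D_n$ from its prior predictive law with design distribution $\mu$. Under the latter law, $\Pi(A\mid D_n)$ has mean $\Pi(A)$. The data-processing inequality therefore gives, for every set $A$ of networks,

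$$n\mathcal R_n\ge E[\Pi(A\mid D_n)]\log\frac1{\Pi(A)}-\log2. \tag{7}$$

We have $\Pi(s>t)\lesssim e^{-\lambda t}$. By Corollary 5.1, $s>\sqrt{cn/\log n}$ under the posterior. So (7) yields $n\mathcal R_n\gtrsim\sqrt{n/\log n}$.

If $\alpha\ge p/2$, then $n\mathcal R_n\lesssim\sqrt n\log^6n$, and (7) shows that $s\le\sqrt n\log^7n$ under the posterior. Corollary 5.1 then gives $\sqrt n/\log^9n\le L<s$. ∎

### 7.7 Proof of Theorem 5.4

Write $\Delta=f-f_0$ and $a_n=nr_n^2\log^3n$. The log-likelihood ratio against $f_0$ is

$$\ell_n(f)=\sum_i\big\{\varepsilon_i\Delta(X_i)-\Delta(X_i)^2/2\big\}.$$

For fixed $f$, the assumption on the noise and $|\Delta|\le2F$ give

$$Ee^{\ell_n(f)/(2\kappa^2)}\le\big(Ee^{-\Delta(X)^2/(8\kappa^2)}\big)^n\le e^{-cn\|\Delta\|^2/(2\kappa^2)},$$

where $c=c(F)>0$. Apply Markov's inequality and a union bound over the nets of Lemma 3.1(ii) for $s\le n$. Moving $f$ to a net point changes $\ell_n$ by at most $\mathbb P_n|\varepsilon|+2F$, and $n\|\Delta\|^2$ by at most $4F$. So with probability tending to one, every network satisfies

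$$\ell_n(f)\le-cn\|\Delta\|^2+C_2\kappa^2(s+1)\log^2n, \tag{8}$$

with $C_2=C_2(p,F)$. For $s>n$, this follows directly from $\ell_n\le\sum_i\varepsilon_i^2/2$.

Next, require the width and pattern of the network in Lemma 3.2, with all links within $e^{-C'\log^2n}$ of their values, for a large $C'$. This event has prior probability $e^{-O(a_n)}$, and $\|\Delta\|_\infty\lesssim r_n$ on it. The conditional prior mean of $\ell_n$ on this event is at least $-O(nr_n^2)+O_P(\sqrt n\,r_n)$. By Jensen's inequality, with probability tending to one,

$$\int e^{\ell_n}\,d\Pi_n\ge e^{-C_3a_n}. \tag{9}$$

Suppose $\lambda_n\ge2C_2\kappa^2\log^2n$. Summing (8) against the prior on $s$ bounds the integral of $e^{\ell_n}$ over $\{\|\Delta\|>r_n\log^3n\}$ by $\exp\{-ca_n\log^3n+O(\log^2n)\}$. This is negligible compared with (9).

Suppose instead that $\kappa=1$. Then $Ee^{\ell_n(f)}\le1$, so the integral over $\{s>C_4a_n\}$ has mean $O(e^{-\lambda_0C_4a_n})$. This is negligible for large $C_4$. On the rest of $\{\|\Delta\|>r_n\log^3n\}$, (8) gives $\ell_n\le-ca_n\log^3n+O(a_n\log^2n)$. Comparison with (9) completes the proof. ∎
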